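\documentclass[12pt]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{statement}{Statement}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HS}{\mathcal H}
\newcommand{\XX}{\mathcal X}
\newcommand{\Dist}{\mathcal D}
\newcommand{\Alg}{\mathcal A}
\newcommand{\Nats}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CMI}{\mathrm{CMI}_{\Dist}(\Alg_n)}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}

\title[Borel and efficient proper learners]{On the information complexity of Borel and efficient proper learners for VC classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
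\citet{HDMR20} showed that proper learners of a VC class can be forced to have unbounded conditional mutual information (CMI). They conjectured that this cannot happen when the class is properly learnable at the optimal rate. We construct a Borel class of VC dimension two, properly learnable with risk $5/n$, on which every Borel proper learner with risk $\epsilon$ has CMI $\Omega(1/\epsilon)$. This is tight, and at the optimal rate it is $\Omega(n)$. A bounded number of training errors forces CMI $\Omega(n/\log n)$. The same bounds hold for polynomial-size learners of a polynomial-time class, unless $\NP\subseteq\Ppoly$. For these learners the conjecture fails, and so does the $d\log n+2$ bound of \citet{SZ20a}. For polynomial-size learners, that bound holds if and only if $\NP\subseteq\Ppoly$.
\end{abstract}

\maketitle

\section{Introduction}

Every class of VC dimension $d$ has an empirical risk minimizer whose CMI on $n$ examples is at most $d\log n+2$ \citep[Thm.~4.12]{SZ20a}. Answering a question of \citet{SZ20b}, \citet{HDMR20} proved that no bound in terms of $d$ alone is possible for proper learners. Their reason is statistical: bounded CMI and boundedly many training errors give risk $O(1/n)$, a rate that proper learners cannot always attain \citep{BHMZ20}. They conjectured that there is no other obstruction. Later work bounds the CMI of stable compression schemes \citep{HDMR21} and obtains \emph{evaluated} CMI $O(d)$ with an improper learner \citep{HW26}. To our knowledge, no other obstruction for proper learners of VC classes has been found.

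The upper bound seems to leave little room for a stronger lower bound. However, the learner behind it breaks ties by well-ordering the class. In this note we ask that the learner be a Borel map, or that it be efficient. Under either requirement, the lower bound improves from unbounded to nearly linear in $n$. This happens on a class of dimension two that a simple algorithm learns properly at the optimal rate. Every such learner with optimal risk reveals a constant fraction of its training set. The Borel result is unconditional. The computational one assumes $\NP\not\subseteq\Ppoly$, which we show to be necessary. We do not settle the conjecture for learners subject to neither requirement.

In our class, examples carry witnesses that a learner can copy but cannot produce. This idea comes from the use of digital signatures in differential privacy \citep{DNRRV09}. The closest precedent is the class of \citet{BZ16}, in which a hypothesis is described by a signature. Copying one signature violates privacy, but costs only $O(1)$ CMI. We need to force $\Omega(n)$ copies while keeping the dimension constant and the class optimally learnable, and we need to do so without cryptography. Lower bounds on CMI that are polynomial in $1/\epsilon$ were known in stochastic convex optimization, in a dimension that grows with $n$ \citep{ADHLR24}.

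\section{Preliminaries}

Let $\Dist$ be a distribution on $\XX\times\{0,1\}$. Let $Z=(Z_{b,i})_{b\in\{0,1\},\,i\in[n]}$ have i.i.d.\ entries from $\Dist$, let $U$ be uniform on $\{0,1\}^n$ and independent of $Z$, and put $S_n=(Z_{U_i,i})_{i\in[n]}$. We write $R_\Dist(h)$ for the probability that $h$ misclassifies a draw from $\Dist$, and $\hat R_{S_n}(h)$ for the fraction of $S_n$ that it misclassifies. A distribution or a sample is \emph{realizable} by $\HS$ if some $h\in\HS$, called a target, has no error on it. The CMI of a learner $\Alg=(\Alg_n)_{n\ge1}$ is
\[
\CMI=I(\Alg_n(S_n);U\mid Z).
\]
Logarithms are natural. A learner that reads only its first $m$ examples has CMI at most $m\log2$.

A class comes with a set $\Theta$ of descriptions, each specifying one of its members. A \emph{proper} learner maps every sample and every random seed to a description. It is \emph{consistent} if it never errs on a realizable training sample. CMI refers to the classifier and not to its description: we give $\HS$ the quotient $\sigma$-algebra from $\Theta$. We consider two settings.

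In the \emph{Borel setting}, $\XX$ and $\Theta$ are standard Borel spaces and the evaluation map $\Theta\times\XX\to\{0,1\}$ is Borel. Each $\Alg_n$ is a Borel function of the sample and of a uniform seed in $[0,1]$. Equivalently, it is a Markov kernel from samples to $\Theta$.

In the \emph{efficient setting}, $\XX$ and $\Theta$ are sets of binary strings, and membership in them and evaluation are decidable in polynomial time. A learner is computed by randomized circuits of size polynomial in the bit length of the sample. This includes all randomized polynomial-time algorithms.

\section{Conjectures}

Conjecture~1 of \citet{HDMR20} asserts the following, for some constant $c$ and all classes of finite dimension $d$. If a proper learner has expected risk at most $cd/n$ on all realizable distributions, then some proper learner has CMI at most $cd$ and expected empirical risk at most $cd/n$ on all of them. For very small $c$, the usual minimax lower bound rules out the hypothesis. For any $c\ge3$, the conjecture, read in either of our settings, implies the following.

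\begin{statement}\label{st:bounded}
Suppose a class of dimension $d$ has a proper learner with expected risk at most $3d/n$ for all $n$ and all realizable $\Dist$. Then it has a proper learner for which $\CMI$ and $n\,\EE\hat R_{S_n}(\Alg_n(S_n))$ are bounded, uniformly over $n$ and realizable $\Dist$.
\end{statement}

We also ask whether the bound of \citet{SZ20a} survives in each setting.

\begin{statement}\label{st:log}
Suppose a class of dimension $d$ has a consistent proper learner. Then it has one with $\CMI\le d\log n+2$ for all $n$ and all realizable $\Dist$.
\end{statement}

\section{A Limitation of Borel and Efficient Proper Learning}

Let $Q\subseteq\mathcal I\times\mathcal W$ be a nonempty relation. If $(\phi,w)\in Q$, we call $w$ a \emph{witness} for the \emph{instance} $\phi$. Fix integers $K,n\ge1$ and pairs $(\phi_i,w_i)\in Q$ for $i\in[K]$. A \emph{forger} is a randomized map that receives all of $\phi_1,\dots,\phi_K$, independent uniform positions $i_1,\dots,i_n\in[K]$, and the witnesses $w_{i_1},\dots,w_{i_n}$. It \emph{succeeds} if it returns a position $i\notin\{i_1,\dots,i_n\}$ together with some witness for $\phi_i$.

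We call $Q$ \emph{unforgeable} for a family of maps if, for all $K$ and $n$ and every forger in the family, there are $K$ pairs in $Q$ on which the forger succeeds with probability at most $1/8$. The next theorem is proved in Section~\ref{sec:forge}.

\begin{theorem}\label{thm:forge}
\leavevmode
\begin{enumerate}
\item[(a)] The relation between trees on $\Nats$ and their infinite branches is unforgeable for Borel maps.
\item[(b)] If $\NP\not\subseteq\Ppoly$, the relation between Boolean formulas and their satisfying assignments is unforgeable for polynomial-size circuits.
\end{enumerate}
\end{theorem}

Our main result is the following.

\begin{theorem}\label{thm:main}
Consider the Borel setting, or consider the efficient setting and assume $\NP\not\subseteq\Ppoly$. There is a class of VC dimension $2$ that has a consistent proper learner with expected risk at most $5/(n+1)$ on every realizable distribution, and on which every proper learner $\Alg$ satisfies the following for all $n\ge2$, $\epsilon>0$ and $\tau\ge0$.
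\begin{enumerate}
\item[(i)] If $\EE R_\Dist(\Alg_n(S_n))\le\epsilon$ for all realizable $\Dist$, then some realizable $\Dist$ has
\[
\CMI\ge\Bigl(\frac1{32\epsilon}-1\Bigr)\log2 .
\]
\item[(ii)] If $\EE\hat R_{S_n}(\Alg_n(S_n))\le\tau/n$ for all realizable $\Dist$, then some realizable $\Dist$ has
\[
\CMI\ge\Bigl(\frac n{128(\tau+\log n)}-1\Bigr)\log2 .
\]
\end{enumerate}
In both conclusions, $\Dist$ can be taken uniform on a finite set.
\end{theorem}

We build the class from a relation $Q$. An \emph{array} is an element $c\in\mathcal I^{N\times M}$, where $N\ge2$ is any power of two and $M\ge1$. The domain $\XX_Q$ has two kinds of points.
\begin{itemize}
\item A \emph{data point} of $c$ is a tuple $(c,j,k,w)$ with $(c_{jk},w)\in Q$. Its \emph{row} is $j$ and its \emph{position} is $(j,k)$.
\item A \emph{certificate} of $c$ is a triple $\theta=(c,T,a)$, where $T$ is a list of $N/2$ data points of $c$ in distinct rows and $a\in\Nats$ is a \emph{counter}.
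\end{itemize}
The class $\HS_Q$ consists of the zero function and the following indicators.
\begin{itemize}
\item For each array $c$ and row $j$, the function $g_{c,j}$ is $1$ exactly on the data points of $c$ outside row $j$.
\item For each certificate $\theta$ of an array $c$, the function $h_\theta$ is $1$ exactly on the data points of $c$ and on the point $\theta$.
\end{itemize}
Their descriptions are $(c,j)$ and $\theta$. The functions $g_{c,j}$ alone form a hollow star in the sense of \citet{BHMZ20}, which is the obstruction used by \citet{HDMR20}. The functions $h_\theta$ fill its center, but describing one takes $N/2$ witnesses.

The first relation in Theorem~\ref{thm:forge} is closed, so its class belongs to the Borel setting. The second is decidable in polynomial time, so its class belongs to the efficient setting. The learner in the next lemma is Borel in the first case and runs in polynomial time in the second.

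\begin{lemma}\label{lem:learn}
The class $\HS_Q$ has VC dimension $2$. It has a consistent proper learner with expected risk at most $5/(n+1)$ on every realizable distribution.
\end{lemma}

\begin{proof}
Two data points in rows $1$ and $2$ of an array $c$ with four rows are shattered by $0,g_{c,1},g_{c,2},g_{c,3}$. Suppose three points are shattered. None is a certificate, because only one hypothesis labels a given certificate $1$. Some hypothesis labels all three $1$, so they belong to one array. They lie in distinct rows, since data points in one row always receive the same label. But then no hypothesis labels them $(1,0,0)$.

The learner applies the first of these rules that fits. In rules 3--5, $c$ is the array of the first positive example, $N$ is its number of rows, and $J$ is the set of rows of the data points of $c$ in the sample.
\begin{enumerate}
\item If a certificate $\theta$ is labeled $1$, return $h_\theta$.
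\item If no point is labeled $1$, return $0$.
\item If a data point of $c$ in row $j$ is labeled $0$, return $g_{c,j}$.
\item If $|J|<N/2$, return $g_{c,j}$, with $j$ uniform among the first $N/2$ rows outside $J$.
\item Let $T$ list the first sampled data point of $c$ from each of the first $N/2$ rows in $J$. Let $a$ be the least natural number exceeding all counters in the sample. Return $h_{(c,T,a)}$.
\end{enumerate}
On a realizable sample, rules 1 and 3 return the target, and rule 2 is consistent. Under rules 4 and 5, the positive examples are exactly the sampled data points of $c$, so these rules are consistent too.

Fix a realizable sequence of $n+1$ examples. Hold out each in turn and train on the others. The array $c$, when defined, is always that of the target. An error requires the held-out example to be one of the following:
\begin{itemize}
\item the only positive example;
\item the only positive certificate;
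\item the only negative data point of $c$;
\item a certificate whose counter exceeds all the others;
\item the only data point of $c$ in its row, with rule 4 selecting that row.
\end{itemize}
Each of the first four cases applies to at most one example. If the last case can occur, then the whole sequence meets at most $N/2$ rows of $c$. It then applies to at most $N/2$ examples, each with probability at most $2/N$. The expected number of errors is therefore at most $5$, and exchangeability gives the risk bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\HS_Q$, with $Q$ the appropriate relation from Theorem~\ref{thm:forge}. By Lemma~\ref{lem:learn}, only (i) and (ii) remain. Put
\[
x=\frac1{4\epsilon}\quad\text{in case (i)},\qquad x=\frac n{16(\tau+\log n)}\quad\text{in case (ii)}.
\]
We must find $\Dist$ with $\CMI\ge(x/8-1)\log2$, so we may assume $x\ge8$. Let $N$ be the power of two in $(x/2,x]$, and let $M=8n^2$ and $K=NM$.

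The learner defines a forger. It arranges the $K$ instances in an $N\times M$ array $c$, turns the $n$ witnesses into data points labeled $1$, and runs $\Alg_n$. If the result is a certificate of $c$ that uses an unsampled position, it returns that position and its witness. Choose $K$ pairs on which this forger succeeds with probability at most $1/8$. Let $\Dist$ be uniform on the corresponding $K$ data points, all labeled $1$. The array $c$ has a certificate, so $\Dist$ is realizable.

Let $E$ be the event that the output is $h_\theta$ for a certificate $\theta$ of $c$. Outside $E$, the output misclassifies an entire row. We claim that $\PP(E^c)\le1/4$. In case (i), the risk outside $E$ is at least $1/N$, so $\PP(E^c)\le N\epsilon\le1/4$. In case (ii), we have $8\le N\le n$. By the Chernoff bound, the probability that some row receives fewer than $n/(2N)$ training examples is at most
\[
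Ne^{-n/(8N)}\le Nn^{-2}\le1/8 .
\]
By Markov's inequality, the probability of at least $n/(2N)$ training errors is at most $2N\tau/n\le1/8$. This proves the claim.

Let $V$ be the set of positions used by $\theta$ on $E$, and let $V=\emptyset$ otherwise. Since $h_\theta$ determines $\theta$, the set $V$ is a function of the output classifier. Let $G$ be the event that $E$ holds, every position in $V$ occurs in $S_n$, and the $2n$ entries of $Z$ are distinct. The last condition fails with probability at most $\binom{2n}2/K\le1/8$. Hence
\[
\PP(G)\ge1-\tfrac14-\tfrac18-\tfrac18=\tfrac12 .
\]
On $G$, the pair $(V,Z)$ identifies $N/2$ entries of $Z$ that belong to the training sample, and so determines $N/2$ coordinates of $U$. Therefore
\[
H(U\mid V,Z)\le\log2+H(U\mid V,Z,\mathbf 1_G)\le\Bigl(1+n-\frac N2\,\PP(G)\Bigr)\log2 .
\]
By data processing,
\[
\CMI\ge I(V;U\mid Z)\ge(N/4-1)\log2\ge(x/8-1)\log2 .\qedhere
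\]
\end{proof}

\begin{corollary}
In the Borel setting, Statements~\ref{st:bounded} and~\ref{st:log} are false. In the efficient setting, Statement~\ref{st:bounded} implies $\NP\subseteq\Ppoly$, and Statement~\ref{st:log} is equivalent to $\NP\subseteq\Ppoly$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}(ii) gives everything except that $\NP\subseteq\Ppoly$ implies Statement~\ref{st:log}. For this we implement the learner of \citet{SZ20a}. Order descriptions by length and then lexicographically. The class has an efficient consistent learner, so the first description consistent with a realizable sample has polynomial length. Prefix search finds it with polynomially many $\NP$ queries, which polynomial-size circuits can answer. If the search fails, return a fixed description.

For realizable $\Dist$, the output is the first description that induces its own labeling of the points of $Z$. By the Sauer--Shelah lemma, given $Z$ it takes at most $\sum_{k\le d}\binom{2n}k\le e^2n^d$ values. Thus $\CMI\le d\log n+2$.
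\end{proof}

\begin{remark}[Tightness]
Suppose a class has a proper learner with risk at most $r/n$, and let $r/n\le\epsilon\le1$. Running the learner on the first $\lceil r/\epsilon\rceil$ examples gives risk at most $\epsilon$ and CMI at most $\lceil r/\epsilon\rceil\log2$. So, up to the constant, (i) cannot be improved for any class that is properly learnable at rate $O(1/n)$. If the learner is consistent, the truncated learner also has expected empirical risk at most $\epsilon$. Hence the order $n/\tau$ in (ii) is optimal for $\tau\ge\log n$. For smaller $\tau$, the bound is within a factor $O(\log n)$ of the largest possible CMI, $n\log2$.
\end{remark}

\begin{remark}[Unrestricted learners]\label{rem:free}
Replace rules 4 and 5 as follows. If $c$ has a certificate, apply rule 5 with a list $T(c)$ fixed in advance. Otherwise, return $g_{c,j}$ for the first row $j$ in which $c$ has no data points. This learner is proper, consistent and deterministic. In a realizable sample, at most two examples are such that deleting them individually changes the output. Arguing as in \citet[Thm.~3.4]{HDMR21},
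\begin{align*}
\CMI&\le\sum_{i=1}^n I(\Alg_n(S_n);U_i\mid Z,U_{-i})\\
&=\log2\sum_{i=1}^n\PP(\text{flipping $U_i$ changes the output})\le4\log2 .
\end{align*}
So the whole gap between $O(1)$ and $\Omega(n)$ comes from the difficulty of choosing $T(c)$. The same bound holds for the improper learner that returns the indicator of the data points of $c$ in place of rules 4 and 5, and that learner needs no such choice.
\end{remark}

\section{Two Unforgeable Relations}\label{sec:forge}

The proof of part (b) is a covering argument in the style of \citet{Ko83} and \citet{KPT91}.

\begin{proof}[Proof of Theorem~\ref{thm:forge}(b)]
Suppose that, for some $K$ and $n$, a polynomial-size forger succeeds with probability greater than $1/8$ on every choice of pairs. Fix $m$, and fix a witness for each satisfiable formula of bit length $m$. Let $B$ be any nonempty set of such formulas, and draw $\phi_1,\dots,\phi_K$ independently and uniformly from $B$.

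For some $i$, the forger succeeds at position $i$ with probability greater than $1/(8K)$. By averaging, we can fix the seed, the sampled positions, and all formulas other than $\phi_i$ so that this remains true. The fixed positions must avoid $i$, so the input of the forger consists of $\phi_i$ and fixed data. We obtain a circuit of size polynomial in $m$ that finds witnesses for more than a $1/(8K)$ fraction of $B$.

Start with all satisfiable formulas of length $m$, and repeatedly remove those solved by such a circuit. After $8Km$ rounds at most $2^me^{-m}<1$ remain. Running all the circuits and checking their outputs decides satisfiability at length $m$. Hence $\NP\subseteq\Ppoly$.
\end{proof}

For part (a) we use the tagged trees of \citet{Steel78}. The retagging argument below is his. We give it in full, in the language of Baire category.

Let $\mathcal T$ be the compact space of trees on $\Nats$, that is, of prefix-closed subsets of $\Nats^{<\Nats}$. In a zero-dimensional Polish space, give clopen sets \emph{rank} $1$. For $\beta>1$, say that a set has rank at most $\beta$ if it has smaller rank or is the complement of a countable union of sets of smaller rank. Every Borel set has countable rank, and taking a section in a product space does not increase rank.

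Fix a countable ordinal $\alpha\ge1$. A \emph{tag} is an ordinal below $\omega(\alpha+1)$ or the symbol $\infty$, which exceeds all ordinals. A \emph{tagging} $\rho$ assigns a tag to each node of $\Nats^{<\Nats}$, so that the root has tag $\infty$ and each child $\sigma'$ of a node $\sigma$ satisfies
\begin{equation}\label{eq:tag}
\rho(\sigma')<\rho(\sigma)\qquad\text{or}\qquad\rho(\sigma')=\rho(\sigma)\in\{0,\infty\}.
\end{equation}
The taggings form a closed subset $P$ of a countable product of countable discrete spaces, so $P$ is Polish. The map $t(\rho)=\{\sigma:\rho(\sigma)>0\}$ is continuous from $P$ to $\mathcal T$. Every node on an infinite branch of $t(\rho)$ has tag $\infty$, since ordinals cannot decrease forever.

\begin{lemma}\label{lem:steel}
Let $f:\mathcal T\to\Nats^\Nats$ be such that $\{t:f(t)\text{ extends }\sigma\}$ has rank at most $\alpha$ for every node $\sigma$. Then the set of $\rho\in P$ for which $f(t(\rho))$ is a branch of $t(\rho)$ is meager.
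\end{lemma}

\begin{proof}
A \emph{condition} $p$ is an assignment of tags to a finite nonempty tree that gives the root tag $\infty$ and obeys \eqref{eq:tag}. The sets $[p]$ of taggings extending $p$ are nonempty and form a basis of $P$. Say that $p$ \emph{forces} $B\subseteq\mathcal T$ if $t(\rho)\in B$ for comeager many $\rho\in[p]$. Put $\kappa_\beta=1+\omega\beta$. Write $p\approx_\beta q$ if $p$ and $q$ have the same domain and $\min(p,\kappa_\beta)=\min(q,\kappa_\beta)$ at every node. In particular, $p$ and $q$ then have the same zeros.

\emph{Step 1. Let $\gamma<\beta\le\alpha+1$, let $p\approx_\beta q$, and let $p'$ extend $p$. Then $q$ has an extension $q'\approx_\gamma p'$ in which no new node has tag $\infty$.}

Let $e(\sigma)$ be the height of the finite subtree of $\operatorname{dom}p'$ rooted at $\sigma$, and put
\[
m(\sigma)=\min\{p'(\sigma),\ \kappa_\gamma+e(\sigma)\}.
\]
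Set $q'=q$ on the old nodes and $q'=m$ on the new ones. Then $q'$ and $p'$ agree after truncation at $\kappa_\gamma$. At an old node, either $q(\sigma)=p(\sigma)$ or $q(\sigma)\ge\kappa_\beta>\kappa_\gamma+e(\sigma)$. So $q'\ge m$ everywhere.

It remains to check \eqref{eq:tag} for a new node $\sigma'$ with parent $\sigma$. If $p'(\sigma)=0$, then $q'$ vanishes at both nodes. Otherwise, $p'(\sigma')<p'(\sigma)$ or $p'(\sigma)=\infty$. As $e(\sigma')<e(\sigma)$, both cases give $q'(\sigma')=m(\sigma')<m(\sigma)\le q'(\sigma)$.

\emph{Step 2. If $B$ has rank at most $\beta$, where $1\le\beta\le\alpha$, and $p\approx_\beta q$, then $p$ forces $B$ if and only if $q$ does.}

We use induction on $\beta$. Suppose $p$ does not force $B$. By symmetry, it suffices to show that $q$ does not.

If $\beta=1$, membership in $B$ depends on finitely many nodes. Some extension $p'$ of $p$ tags all these nodes and has zeros that exclude $B$. Step~1 with $\gamma=0$ gives an extension of $q$ with the same domain and zeros, so $q$ does not force $B$.

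If $\beta>1$, we may assume that $B$ is the complement of $\bigcup_kB_k$, where $B_k$ has rank $\gamma_k<\beta$. By the Baire property, some extension $p'$ of $p$ forces some $B_k$. Step~1 gives an extension $q'\approx_{\gamma_k}p'$ of $q$. By induction $q'$ forces $B_k$, so $q$ does not force $B$.

\emph{Step 3.} If the lemma fails, there is a condition $p$ such that $f(t(\rho))$ is a branch of $t(\rho)$ for comeager many $\rho\in[p]$. Let $k$ exceed the length of every node of $p$. There are countably many nodes of length $k$. So, for one such node $\sigma$, some extension $p'$ of $p$ forces $B=\{t:f(t)\text{ extends }\sigma\}$. We may assume $\sigma\in\operatorname{dom}p'$.

Apply Step~1 with $q=p$, $\beta=\alpha+1$ and $\gamma=\alpha$. This gives an extension $q'$ of $p$ with $q'(\sigma)\ne\infty$, and $q'$ forces $B$ by Step~2. For comeager many $\rho\in[q']$, the sequence $f(t(\rho))$ is then an infinite branch of $t(\rho)$ through a node with an ordinal tag. This is impossible.
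\end{proof}

We use two standard facts from \citet{Kechris95}. First, let $Y$ be standard Borel and let $C\subseteq Y\times[0,1]$ be Borel. Then there is a Borel map $u:Y\to[0,1]$ with $(y,u(y))\in C$ whenever the section $C_y$ has positive Lebesgue measure (Thm.~17.25 and Cor.~18.7). Second, a Borel subset of a product of two Polish spaces is meager if all its sections in one direction are meager (the Kuratowski--Ulam theorem, Thm.~8.41).

\begin{proof}[Proof of Theorem~\ref{thm:forge}(a)]
Fix $K$, $n$ and a Borel forger, extended by a constant to invalid inputs. Consider a position $i$ and a sequence $s\in([K]\setminus\{i\})^n$ of sampled positions. The rest of the input lies in $Y=\mathcal T^K\times(\Nats^\Nats)^n$. Apply the first fact to the set of inputs and seeds on which the forger succeeds at $i$, and run the forger with the selected seed. This gives a Borel map $f_{i,s}:Y\to\Nats^\Nats$ that returns a branch of the $i$th tree whenever the forger succeeds at $i$ with positive probability.

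Choose a countable $\alpha$ bounding the ranks of the countably many sets $\{y:f_{i,s}(y)\text{ extends }\sigma\}$, over all $i$, $s$ and $\sigma$. Let $P$ be the corresponding space of taggings. Let $P_0\subseteq P$ be the dense $G_\delta$ set on which every node with tag $\infty$ has a child with tag $\infty$. For $\rho\in P_0$, let $w(\rho)$ be the branch that always moves to the first such child. The map $w$ is Borel.

Each $(\rho_1,\dots,\rho_K)\in P_0^K$ gives $K$ pairs $(t(\rho_k),w(\rho_k))$. Consider the Borel set of tuples for which $f_{i,s}$ returns a branch of $t(\rho_i)$. Since $s$ avoids $i$, the input depends on $\rho_i$ only through $t(\rho_i)$. Once the other coordinates are fixed, Lemma~\ref{lem:steel} therefore shows that the section in $\rho_i$ is meager. By the second fact, the whole set is meager.

There are finitely many pairs $(i,s)$, so some tuple avoids all these sets. On the corresponding $K$ pairs, the forger succeeds with probability zero.
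\end{proof}

\begin{remark}[Other representations]
Suppose an efficient learner may return any circuit accepting a finite set of strings, provided that the circuit always computes a member of $\HS_Q$. Then Theorem~\ref{thm:main} still holds unless $\mathsf{coNP}\subseteq\NP/\mathsf{poly}$, by an argument like that of \citet{HNOS96}.

The proof of the theorem needs only an array on which, with probability at least $7/8$, the circuit accepts no certificate of that array that uses an unsampled position. Suppose there is none. The covering argument gives polynomially many ways to insert a formula $\phi$ of length $m$ into an array of satisfiable formulas and obtain a circuit. If $\phi$ is satisfiable, one of these circuits accepts a certificate of its array that uses the position of $\phi$. If $\phi$ is unsatisfiable, none does, and this has a short proof. For each circuit, exhibit either a data point of the array that it rejects, or a certificate of the array that it accepts and that avoids the position of $\phi$.
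\end{remark}

\begin{remark}[Universally measurable learners]
For the class built from trees, the Jankov--von Neumann theorem \citep[Thm.~18.1]{Kechris95} lets us make the learner of Remark~\ref{rem:free} universally measurable. On general separable metric domains, however, the bounds of Theorem~\ref{thm:main} hold for universally measurable learners too.

Let $Q\subseteq[0,1]^2$ be the graph of a function on $[0,1]$ whose graph has outer Lebesgue measure one. Such functions exist by a classical transfinite construction. Lebesgue measure induces a probability measure $\mu$ on $Q$. Draw the $K$ pairs independently from $\mu$. Fix the seed, the sampled positions, and all pairs except an unsampled one. The witness returned by a universally measurable forger is then a Lebesgue measurable function of the remaining instance, and the graph of such a function is null. By Fubini's theorem, the forger succeeds with probability zero. So $Q$ is unforgeable for these maps, while the learner of Lemma~\ref{lem:learn} remains Borel.
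\end{remark}

\section{Discussion}

The lower bound of \citet{HDMR20} reflects a statistical weakness of proper learning. Ours holds where there is no such weakness. The risk is $O(1/n)$, yet every Borel or efficient proper learner attaining this rate has CMI of order $n$. For these learners, bounds on the generalization error in terms of $\CMI/n$ do not even tend to zero.

Conjecture~1 of \citet{HDMR20} remains open for unrestricted learners, and in particular for finite classes with no limit on computation. Our classes satisfy its conclusion, by Remark~\ref{rem:free}. Theorem~\ref{thm:main} does constrain a proof: the conversion of an accurate learner into one with small CMI can preserve neither Borel measurability nor, unless $\NP\subseteq\Ppoly$, efficiency. Our examples have no bearing on their Conjecture~2, which allows improper learners.

One quantitative gap remains. For classes that are properly learnable at rate $O(1/n)$, we do not know whether consistency alone can force a Borel or efficient proper learner to have CMI $\Omega(n)$, rather than $\Omega(n/\log n)$.

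\end{document}
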